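# When Learning Needs Mixing: Minimax Rates for the Input Matrix of a Linear System

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the input matrix $B$ of a marginally stable system $X_{t+1}=AX_t+Bu_t+\eta_t$ can be estimated from one trajectory of length $T$, for every open-loop input sequence. The minimax error is governed by how well a stable filter of order $d$, the state dimension, can predict the input from its own past. Ordinary least squares (OLS) matches our lower bound up to a factor $O(\sqrt{d\log 2d})$, with no logarithm of $T$. The known mixing-free guarantees for $A$ extend to all such inputs, but those for $B$ do not. Among inputs of comparable average power, the minimax rate is $T^{-1/4}$ for a constant, $T^{-1/(4d+2)}$ for a smooth profile starting from rest, and $(\log T)^{-1/2}$ in the worst case. A bounded scalar input gives the rate $T^{-1/2}$ if and only if it is persistently exciting of order $d+1$.

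## 1 Introduction

A basic task in control and time-series analysis is to fit a linear model to a single recorded trajectory. Because the samples are dependent, one might expect the error to grow with the mixing time of the system. Simchowitz, Mania, Tu, Jordan and Recht (2018) showed that it does not. For $X_{t+1}=AX_t+\eta_t$ with isotropic Gaussian noise and spectral radius $\rho(A)\le 1$, OLS estimates $A$ at rate $T^{-1/2}$ or better, and slow mixing can even help.

Their method also covers systems with an unknown input matrix $B$, provided that the state and the input jointly satisfy a small-ball condition. It then bounds the error of the pair $(A,B)$. They ask for sharp rates for $A$ and $B$ separately, and they ask which input sequences give accurate estimates. Many inputs of interest are far from white noise: steps, ramps, sinusoids, and the constant that must be included whenever the equilibrium is unknown.

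One might hope that any input of constant power is enough, since the noise already excites every state. The obstacle is that a slowly mixing state can imitate the input. Suppose that $w^\top X_t\approx u_t$ for some vector $w$. Then a change in $B$ can be hidden by a change in $A$. The longer the memory of the system, the smaller $w$ can be, and the less noise the imitation carries.

We show that this is the only obstacle, and we measure it by a deterministic quantity $\mathcal I_d(u)$. For every input, the minimax error for $B$ is of order $\min\{1,\mathcal I_d(u)^{-1/2}\}$, up to factors depending on the dimension and the confidence. Evaluating $\mathcal I_d$ shows how far learning without mixing extends. For example, a contraction with mixing time $\tau\le\sqrt T$ and an unknown offset has worst-case offset error $\sqrt{d\tau/T}$, up to a logarithm of $d$. No estimator removes this dependence on $\tau$.

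### 1.1 Related Work

The closest precedent for our slow rates is in econometrics. Fei (2018) and Liu and Liu (2018, Theorem 4) study OLS for a scalar autoregression with a nonzero intercept and root $1-c/T^{\alpha}$. The intercept error has order $T^{\alpha/2-\max(\alpha,1/2)}$, which is $T^{-1/4}$ at $\alpha=1/2$. That exponent is therefore known as a limit theorem for OLS in dimension one. Our lower bounds hold in finite samples for all estimators, dimensions and inputs.

In the non-asymptotic literature, Dean et al. (2020) bound the errors in $A$ and $B$ separately, using independent trajectories and Gaussian inputs. Sarkar and Rakhlin (2019) treat one trajectory with Gaussian inputs, and Wagenmaker and Jamieson (2020) add designed periodic inputs to Gaussian ones. Sarker et al. (2020) give upper bounds for stable systems driven by sufficiently many sinusoids, in terms of a system-dependent information matrix. Instance-specific limits are studied by Jedra and Proutiere (2019) and Zhou and Tu (2026). To our knowledge, none of these works determines the worst-case rate under a prescribed input. Tsiamis and Pappas (2021) prove exponential lower bounds when the noise excites only some of the states. In our examples the noise is isotropic.

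Without noise, persistency of excitation of order $d+1$ identifies every controllable system (Willems et al., 2005), and Coulson et al. (2022) give a quantitative version. Shakouri, van Waarde and Camlibel (2025) prove the converse by constructing a system and an initial state whose data are rank deficient. They leave the noisy case for future work. Our hard instances are an approximate, noisy counterpart of their construction, with the initial state fixed at zero.

## 2 Results

We observe $X_1,\dots,X_T\in\mathbb R^d$, generated by
$$X_{t+1}=AX_t+Bu_t+\eta_t,\qquad X_0=0,\qquad \eta_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d).$$
The inputs $u_0,\dots,u_{T-1}\in\mathbb R^m$, with $m\le d$, are deterministic and known. Fix $\delta\in(0,1/8]$. The minimax error for $B$ is
$$\mathcal R(u)=\inf\Big\{\epsilon:\ \exists\,\widetilde B\ \text{ with }\sup_{\rho(A)\le1,\ \|B\|\le1}\mathbb P\big[\|\widetilde B-B\|>\epsilon\big]\le\delta\Big\}.$$
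The estimator $\widetilde B=0$ shows that $\mathcal R(u)\le1$. The OLS estimator $(\widehat A,\widehat B)$ minimizes $\sum_{t<T}\|X_{t+1}-AX_t-Bu_t\|^2$ without constraints.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for positive constants, which are universal unless stated otherwise. The Gramian is $\Gamma_k=\sum_{j<k}A^j(A^j)^\top$. The matrices $X,U,E$ have rows $X_t,u_t,\eta_t$ for $0\le t<T$.

The variable $z$ acts as the lag operator. For a power series $\Psi(z)$ and a sequence $y$ that vanishes at negative times, $\Psi y$ denotes the first $T$ terms of their convolution. We write $\|\Psi\|_2$ and $\|\Psi\|_\infty$ for the normalized $L^2$ norm and the supremum norm on the unit circle. If $\Psi$ is analytic on the closed unit disk, then $\|\Psi y\|\le\|\Psi\|_\infty\|y\|$.

**Definition 2.1.** A *predictor* is a real rational $1\times m$ function $H=n/p$ such that $n$ and $p$ have degree at most $d$, $n(0)=0$, and the scalar polynomial $p$ has no zeros in the closed unit disk. Equivalently, $H(z)=z\,h^\top(I-zF)^{-1}D$ with $F\in\mathbb R^{d\times d}$ and $\rho(F)<1$. Set
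$$\operatorname{cost}(v,H)=\|(v^\top-H)u\|^2+T\|H\|_2^2,\qquad \mathcal I=\mathcal I_d(u)=\inf_{\|v\|=1,\ H}\operatorname{cost}(v,H).$$

The first term is the error in predicting $v^\top u_t$ from earlier inputs. The second charges the filter for the energy it would transmit from $T$ steps of white noise. By homogeneity, $\operatorname{cost}(v,H)\ge\|v\|^2\mathcal I$ for every $v$. Taking $H=0$ gives $\mathcal I\le\lambda_{\min}(U^\top U)$.

### 2.1 Separate Upper Bounds for $A$ and $B$

**Theorem 2.1.** Suppose that $\rho(A)\le1$, $\|B\|\le1$, and $U$ has full column rank. Let $g=d$; if $\|A\|\le1$, one may instead take $g=1$. Put $L=gd\log(2d)+\log(1/\delta)$.

(a) For any integer $k\ge 1$ with $T/k\ge CL$, with probability at least $1-\delta$,
$$\|\widehat A-A\|\le C\sqrt{\frac{L}{T\lambda_{\min}(\Gamma_k)}}.$$

(b) If $\min\{T,\mathcal I_d(u)\}\ge CL$, then with probability at least $1-\delta$,
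$$\|\widehat B-B\|\le C\sqrt{\frac{L}{\mathcal I_d(u)}}.$$

Part (a) has the form of Theorem 2.1 of Simchowitz et al. (2018), and the input does not appear in it. Thus $A$ remains easy to estimate even when $B$ is not.

**Remark 1 (Scaling and random inputs).** With noise covariance $\sigma^2I$ and constraint $\|B\|\le\beta$, the minimax error is $\beta\,\mathcal R(\beta u/\sigma)$. Theorem 2.1 also applies, conditionally, to random inputs that are independent of the noise.

### 2.2 Lower Bounds for Every Input

Our main result is that no input allows a better dependence on $\mathcal I_d(u)$.

**Theorem 2.2.** For every input with $T\ge\min\{\mathcal I_d(u),\,d+\log(1/\delta)\}$,
$$\mathcal R(u)\ge c\min\Bigg\{1,\sqrt{\frac{d+\log(1/\delta)}{\mathcal I_d(u)}}\Bigg\}.$$
The bound holds even if $A$ is known to be strictly stable.

For an upper bound on $\mathcal R(u)$, use OLS when $\mathcal I\ge CL$ and the zero estimator otherwise. For $T\ge C(d^2\log(2d)+\log(1/\delta))$ and every input, we obtain
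$$c\min\Bigg\{1,\sqrt{\frac{d+\log(1/\delta)}{\mathcal I_d(u)}}\Bigg\}\le\mathcal R(u)\le C\min\Bigg\{1,\sqrt{\frac{d^2\log(2d)+\log(1/\delta)}{\mathcal I_d(u)}}\Bigg\}.\tag{1}$$
The two sides agree up to constants when $d$ is fixed, and up to universal constants when $\log(1/\delta)\ge d^2\log(2d)$.

Neither power of $d$ in (1) can be improved. The left side is attained by the impulse $u=(\sqrt T,0,\dots,0)$, for which $\mathcal I=T$ and $X_1/\sqrt T\sim\mathcal N(B,I/T)$. For the right side, Appendix C proves the following.

**Proposition 2.3.** For every sufficiently large $d$, there are scalar inputs of arbitrarily large length with $|u_t|\le1$, $\mathcal I_d(u)\ge cd^2$ and $\mathcal R(u)=1$.

### 2.3 Rates for Particular Inputs

In this subsection $m=1$. We first identify the inputs that give the usual rate.

**Proposition 2.4.** Suppose that $|u_t|\le1$. Let $\phi_t=(u_t,\dots,u_{t-d})$ and $\alpha=\lambda_{\min}\big(\frac1T\sum_{t<T}\phi_t\phi_t^\top\big)$. Then
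$$\frac{\alpha}{4(d+1)}\le\frac{\mathcal I_d(u)}{T}\le 9d\Big(\alpha+\frac{d(d+1)}T\Big)^{1/(2d+1)}.$$

For fixed $d$ and $\delta$, a sequence of such inputs therefore has $\mathcal R(u)=O(T^{-1/2})$ if and only if $\liminf\alpha>0$. This is persistency of excitation of order $d+1$. When it fails, estimation can still be consistent, at rates that differ widely.

**Corollary 2.5.** Fix $d$ and $\delta$, and let $T\to\infty$.

1. **Sums of sinusoids.** Let $u_t=\sum_{j=1}^{\ell}c_j\zeta_j^t$ be a fixed real sequence with $|u_t|\le1$, where $\ell\ge1$, the $c_j$ are nonzero, and the $\zeta_j$ are distinct points of the unit circle. Then
$$\mathcal R(u)=\begin{cases}\Theta(T^{-1/4})&\text{if }\ell\le d,\\ \Theta(T^{-1/2})&\text{if }\ell>d.\end{cases}$$

2. **Smooth profiles.** Let $u_t=f(t/T)$, where $f\in C^d[0,1]$ is not identically zero and $f(0)=\dots=f^{(d-1)}(0)=0$. Then
$$\mathcal R(u)=\Theta\big(T^{-1/(4d+2)}\big).$$

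3. **Inputs of unit average power.** We have
$$\sup_{\|u\|^2=T}\mathcal R(u)=\Theta\big((\log T)^{-1/2}\big).$$
The input $u_t\propto T^{t/T}$ attains this order, and it satisfies $\mathcal I_d(u)\le C\log T$ for all $d\ge1$ and $T\ge2$.

The second rate resembles a nonparametric one, although the model has finitely many parameters. Under the third input, Theorem 2.2 shows that error $\epsilon\le c$ requires $T\ge\exp(cd/\epsilon^2)$. In all three cases, OLS estimates $A$ at rate $T^{-1/2}$ or better. Proposition 2.4 and Corollary 2.5 are proved in Appendix A.

The hardest system depends on $T$. For the constant input we can describe this dependence through the mixing time, and the dependence on $d$ is sharp up to a logarithm.

**Theorem 2.6 (Affine systems).** Let $u_t\equiv1$, $T\ge4$, $\tau\in[2,\infty]$ and $\nu=\min\{\tau,\sqrt T\}$. Let $\mathcal R_\tau$ be the minimax error over systems with $\|A\|\le1-1/\tau$ and $\|B\|\le1$. Then
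$$c\min\Bigg\{1,\sqrt{\frac{\nu\,(d+\log(1/\delta))}{T}}\Bigg\}\le\mathcal R_\tau\le C\min\Bigg\{1,\sqrt{\frac{\nu\,(d\log(2d)+\log(1/\delta))}{T}}\Bigg\}.$$

At constant confidence, learning the offset of an arbitrary contraction to accuracy $\epsilon\le c$ thus takes $\widetilde\Theta(d^2/\epsilon^4)$ steps, while $\widetilde O(d/\epsilon^2)$ steps suffice for $A$. The proof is in Appendix B.

### 2.4 Analysis Techniques

Let $Z=[X,U]$ and $\theta=(w,v)\in\mathbb R^d\times\mathbb R^m$. Both bounds concern how small $Z\theta=Xw+Uv$ can be relative to $\|v\|$. Define $W(z)=zw^\top(I-zA)^{-1}$. Let $N_t=\sum_{j<t}A^{t-1-j}\eta_j$ be the random part of the state, and let $N$ be the matrix with rows $N_0,\dots,N_{T-1}$. Write
$$\mu=\mathbb E[Z\theta]=(v^\top+WB)u,\qquad \Sigma_n=\operatorname{Cov}\big((w^\top N_t)_{t<n}\big),\qquad f_n=\log\det(I+\Sigma_n).$$
A Gaussian integral gives
$$-2\log\mathbb E\,e^{-\|Z\theta\|^2/2}=f_T+\mu^\top(I+\Sigma_T)^{-1}\mu.\tag{2}$$

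We compare the two terms of (2) with the two terms of the cost by means of a steady-state Kalman filter. The filter moves the poles of the system without adding any, so it produces a predictor of the same order $d$. This is why the exponents in Corollary 2.5 match exactly. The predictor also has bounded gain, which lets us perturb the hard system without destabilizing it.

Expressing Gaussian Laplace transforms through filtering is classical (Kleptsyna, Le Breton and Viot, 2002), and Rantzer (2018) used such transforms for scalar identification. Our passage from one direction to all directions follows the covering strategy of Simchowitz et al. (2018).

## 3 Proof of Theorem 2.2

We begin by converting a direction $\theta$ into a predictor, and back.

**Lemma 3.1.** Suppose that $\rho(A)<1$, $\|B\|\le1$ and $\|v\|\le1$. There are a number $s\in[1,1+\|W\|_2^2]$ and a predictor $H$ such that

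(i) $f_n/n\to\log s$;

(ii) $\|H\|_2^2\le2(s-1)$ and $\|H\|_\infty\le1+\sqrt{2s}$;

(iii) $\|(v^\top-H)u\|^2\le s\,\mu^\top(I+\Sigma_T)^{-1}\mu$.

*Proof.* Consider the auxiliary model $\xi_{t+1}=A\xi_t+\eta_t$, $y_t=w^\top\xi_t+e_t$, with independent $e_t\sim\mathcal N(0,1)$. We use the following standard facts (Anderson and Moore, 1979, Chapters 4 and 5). There is a matrix $P\succeq0$ with
$$P=APA^\top+I-sKK^\top,\qquad s=1+w^\top Pw,\qquad K=APw/s,$$
such that $F=A-Kw^\top$ is strictly stable. If $\xi_0\sim\mathcal N(0,P)$, the filter $\hat\xi_{t+1}=F\hat\xi_t+Ky_t$ with $\hat\xi_0=0$ has i.i.d. $\mathcal N(0,s)$ innovations $y_t-w^\top\hat\xi_t$.

Since $P\preceq APA^\top+I$, we have $P\preceq\Gamma_\infty$, and hence $s\le1+\|W\|_2^2$. Put $V(z)=zw^\top(I-zF)^{-1}$ and $\Phi=1-VK$. The innovations are $\Phi y$, and the resolvent identity gives $\Phi W=V$.

Let $O_n$ have rows $w^\top A^t$, $t<n$. The first $n$ observations have covariance $\Omega_n=I+\Sigma_n+O_nPO_n^\top$. Convolution with $\Phi$ is a triangular map with unit diagonal that transforms this covariance into $sI$. Therefore
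$$\det \Omega_n=s^n,\qquad \|\Phi\mu\|^2=s\,\mu^\top \Omega_T^{-1}\mu\le s\,\mu^\top(I+\Sigma_T)^{-1}\mu.$$
We have $0\le\log\det\Omega_n-f_n\le\operatorname{tr}(O_nPO_n^\top)$, and this trace is bounded in $n$. This proves (i).

Define the predictor $H=V(Kv^\top-B)$. Then $\Phi(v^\top+WB)=v^\top-H$, which proves (iii).

Up to the decaying term $w^\top F^t\xi_0$, the innovations equal $V\eta+\Phi e$. Since they are white, $\|V(z)\|^2+|\Phi(z)|^2=s$ on the unit circle. Integrating, and using $V(0)=0$, gives $\|V\|_2^2+\|VK\|_2^2=s-1$. Both claims in (ii) now follow from the pointwise bound $\|H\|\le\|V\|+|VK|\le\|V\|+|\Phi|+1$. ∎

**Lemma 3.2.** For every predictor $H$ and every $\varepsilon>0$, there are $A,B,w$ with $\rho(A)<1$, $\|B\|\le1$, $WB=-H$, and $\|W(z)\|^2\le\|H(z)\|^2+\varepsilon$ on the unit circle.

*Proof.* Write $H=zh^\top(I-zF)^{-1}D$, and let $S=(DD^\top+\varepsilon' I)^{1/2}$. Take $A=S^{-1}FS$, $B=S^{-1}D$ and $w=-Sh$. Then $\|B\|\le1$ and $W=-zh^\top(I-zF)^{-1}S$. On the circle,
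$$\|W(z)\|^2=\|H(z)\|^2+\varepsilon'\|h^\top(I-zF)^{-1}\|^2,$$
so a sufficiently small $\varepsilon'>0$ works. ∎

The next lemma turns a small direction of bounded gain into a lower bound.

**Lemma 3.3.** Suppose that $\rho(A)<1$, $\|B\|\le1/2$, $0<\|v\|\le1$, $\|W\|_\infty\le7$ and $\mathbb E\|Z\theta\|^2\le J$. For $\|a\|\le1/14$, let $A_a=A+aw^\top$ and $B_a=B+av^\top$. Then $\rho(A_a)<1$ and $\|B_a\|\le1$. Moreover, for every estimator there is such an $a$ with
$$\mathbb P_a\Big[\|\widetilde B-B_a\|>c\|v\|\min\big\{1,\sqrt{(d+\log(1/\delta))/J}\big\}\Big]>\delta.$$

*Proof.* The bound on $\|B_a\|$ is immediate. We have $\det(I-zA_a)=\det(I-zA)(1-W(z)a)$, and $|W(z)a|\le1/2$ on the closed disk. Hence $\rho(A_a)<1$.

Run all the systems with the same noise, and let $y^a=Xw+Uv$ in system $a$. That system obeys $X_{t+1}=AX_t+Bu_t+ay^a_t+\eta_t$. Thus $y^a=y^0+(Wa)y^a$, and $\|y^a\|\le2\|y^0\|$. By the chain rule,
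$$\mathrm{KL}(\mathbb P_a,\mathbb P_{a'})=\tfrac12\|a-a'\|^2\,\mathbb E\|y^a\|^2\le2J\|a-a'\|^2.$$

Fix $0<\epsilon\le1/14$. By the Bretagnolle–Huber inequality, any test between $a=\pm\epsilon e_1$ has maximal error probability at least $\frac14e^{-8J\epsilon^2}$. This exceeds $\delta$ if $J\epsilon^2\le\log(1/\delta)/32$.

For $d\ge2$, the ball of radius $\epsilon$ contains $2^d$ points at mutual distance at least $\epsilon/2$. By Fano's inequality, a test among them has maximal error probability at least $1-(8J\epsilon^2+\log2)/(d\log2)$. This is at least $1/4$ if $J\epsilon^2\le d/50$.

In both cases an estimate with error at most $\epsilon\|v\|/5$ identifies $a$, because $\|B_a-B_{a'}\|=\|v\|\|a-a'\|$. The larger admissible $\epsilon$ gives the claim. For $d=1$ the first test suffices, since $\log(1/\delta)\ge2$. ∎

We now prove Theorem 2.2. Fix $Q>\mathcal I$, and put $\lambda=\min\{1,T/Q\}$ and $J=\lambda Q\le T$. By homogeneity, there are $v$ and $H_0$ with $\|v\|^2=\lambda$ and $\operatorname{cost}(v,H_0)<J$.

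The gain of $H_0$ may be large, so we first replace it. Lemma 3.2 gives a system and a direction with $\|\mu\|^2+T\|W\|_2^2\le J$. Applying Lemma 3.1 to them gives $s\le2$ and a predictor $H$ with
$$\|H\|_\infty\le3,\qquad \operatorname{cost}(v,H)\le2\|\mu\|^2+2T\|W\|_2^2\le2J.$$
Next apply Lemma 3.2 to $H$, and replace the resulting $(B,w)$ by $(B/2,2w)$. For small $\varepsilon$, this new system has $\|B\|\le1/2$, $\|W\|_\infty\le7$ and
$$\mathbb E\|Z\theta\|^2\le\|(v^\top-H)u\|^2+4T(\|H\|_2^2+\varepsilon)\le9J.$$
Lemma 3.3 yields
$$\mathcal R(u)\ge c\min\Big\{1,\ \sqrt{T/Q},\ \sqrt{(d+\log(1/\delta))/Q}\Big\}.$$
Let $Q\downarrow\mathcal I$. The hypothesis on $T$ makes the middle term redundant. ∎

## 4 Proof of Theorem 2.1

Under the hypotheses of either part, we may assume that $T\ge40gd$.

### 4.1 A Bound in One Direction

**Lemma 4.1.** For $n\ge g$, we have $\Gamma_{2n}\preceq\kappa\Gamma_n$, where $\kappa=3^{8g}$.

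*Proof.* Put $x_j=(A^\top)^jw$, so that $w^\top\Gamma_nw=\sum_{j<n}\|x_j\|^2$. If $\|A\|\le1$, the terms are nonincreasing, and the claim follows.

In general, let $q=\lfloor n/d\rfloor\ge1$, and let $\zeta_1,\dots,\zeta_d$ be the eigenvalues of $A^q$. By Newton's interpolation formula, the remainder of $x^j$ modulo $\prod_l(x-\zeta_l)$ is $\sum_{i<d}c_i\prod_{l\le i}(x-\zeta_l)$. Here $c_i$ is a sum of $\binom ji$ monomials in the $\zeta_l$. The coefficients of the remainder therefore have $\ell_1$ norm at most $\sum_i\binom ji2^i\le3^j$. By the Cayley–Hamilton theorem,
$$\|x_{qj+r}\|^2\le9^j\sum_{i<d}\|x_{qi+r}\|^2.$$
Sum over $j<4d$ and $r<q$, and use $dq\le n\le2dq$. ∎

**Lemma 4.2.** (a) For every $k\ge1$, we have $f_T\ge\lfloor T/2k\rfloor\log(1+k\,w^\top\Gamma_kw)$.

(b) If $\|v\|\le1$ and $\|v\|^2\mathcal I\le T$, then
$$-2\log\mathbb E\,e^{-\|Z\theta\|^2/2}\ge\tfrac14\|v\|^2\mathcal I-d\log(1+T\,w^\top\Gamma_Tw)-19gd.$$

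*Proof.* Let $y_t=w^\top N_t+e_t$, with $e_t$ and $O_n$ as in the proof of Lemma 3.1. The block $(y_n,\dots,y_{n+n'-1})$ equals $O_{n'}N_n$ plus a copy of $(y_t)_{t<n'}$ that is independent of the past. Its conditional covariance given $(y_t)_{t<n}$ is therefore at least $I+\Sigma_{n'}$, and so $f_{n+n'}\ge f_n+f_{n'}$. Also,
$$f_{2k}\ge\log(1+\operatorname{tr}\Sigma_{2k})\ge\log(1+k\,w^\top\Gamma_kw).$$
This proves (a).

For (b) we may assume that $\rho(A)<1$, by replacing $A$ with $rA$ and letting $r\uparrow1$. The block $(y_n,\dots,y_{2n-1})$ has covariance $I+\Sigma_n+O_n\Gamma_nO_n^\top$. The last term has rank at most $d$ and trace at most $n\,w^\top\Gamma_{2n}w$. Fischer's determinant inequality gives
$$f_{2n}\le2f_n+d\log(1+n\,w^\top\Gamma_{2n}w).$$
For $n=2^jT$, Lemma 4.1 bounds the logarithm by $\log(1+Tw^\top\Gamma_Tw)+(j+1)\log(2\kappa)$. Divide by $2^{j+1}$ and sum over $j\ge0$. With $s$ and $H$ from Lemma 3.1, and since $2\log(2\kappa)\le19g$, we obtain
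$$T\log s\le f_T+d\log(1+Tw^\top\Gamma_Tw)+19gd.$$
By (2) and Lemma 3.1(iii), it remains to show that
$$T\log s+\|(v^\top-H)u\|^2/s\ge\|v\|^2\mathcal I/4.$$
If $s>2$, the left side is at least $T\log2$, which suffices. If $s\le2$, then $\log s\ge(s-1)/2\ge\|H\|_2^2/4$, so the left side is at least $\operatorname{cost}(v,H)/4$. ∎

### 4.2 A Bound in All Directions

Let $G=Z^\top Z$ and $\bar Z=\mathbb EZ$, and write $|w|^2=T\,w^\top\Gamma_Tw$. Define $\bar G$ by $\theta^\top\bar G\theta=\|\bar Z\theta\|^2+|w|^2$. This matrix is positive definite because $U$ has full column rank. We first compare $G$ with $\bar G$ crudely.

**Lemma 4.3.** For $R=e^{CL/d}$, the event $\mathcal E=\{R^{-1}\bar G\preceq G\preceq R\bar G\}$ has probability at least $1-\delta/4$.

*Proof.* Let $\Lambda=e^{C_0L/d}$, where $C_0$ is a large universal constant, and let $k=\lfloor T/40d\rfloor\ge g$. Since $T/k\le80d$ and $L/d\ge g\log(2d)$, Lemma 4.1 gives $T\Gamma_T\preceq\Lambda k\Gamma_k$.

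The variable $Y=\|N(T\Gamma_T)^{-1/2}\|_F^2$ is a nonnegative combination of $\chi_1^2$ variables with mean at most $d$. By convexity, $\mathbb Ee^{Y/4d}\le\sqrt2$. Hence $Y\le4d\log(12/\delta)\le\Lambda$ with probability at least $1-\delta/8$. On this event,
$$\|Nw\|\le\Lambda^{1/2}|w|\quad\text{for all }w.\tag{3}$$

Let $\Pi$ project onto the orthogonal complement of the range of $\bar Z$. That range has dimension at most $2d$. Fix $w$ with $|w|=\Lambda$. Lemma 4.2(a) gives $f_T\ge20d\log(1+\Lambda)$, and $\|\Sigma_T\|\le\operatorname{tr}\Sigma_T\le\Lambda^2$. By eigenvalue interlacing,
$$\log\det(I+\Pi\Sigma_T\Pi)\ge f_T-2d\log(1+\Lambda^2)\ge16d\log\Lambda.$$
Markov's inequality applied to $e^{-\|\Pi Nw\|^2/2}$ gives $\mathbb P[\|\Pi Nw\|\le2]\le e^2\Lambda^{-8d}$.

In the norm $|\cdot|$, the sphere $|w|=\Lambda$ has a $\Lambda^{-1/2}$-net of size at most $\Lambda^{2d}$. Take a union bound over the net and use (3). Outside a further event of probability $e^2\Lambda^{-6d}\le\delta/8$, we have $\|\Pi Nw\|\ge|w|/\Lambda$ for all $w$.

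Since $\Pi Z\theta=\Pi Nw$, it follows that
$$|w|\le\Lambda\|Z\theta\|,\qquad \|\bar Z\theta\|\le\|Z\theta\|+\|Nw\|\le(1+\Lambda^{3/2})\|Z\theta\|.$$
In the other direction, (3) gives $\|Z\theta\|^2\le2\Lambda\,\theta^\top\bar G\theta$. So $R=\Lambda^4$ suffices. ∎

**Lemma 4.4.** Let $\mathcal S\subset\mathbb R^{d+m}$ and $J\ge CL$. Suppose that $\mathbb Ee^{-\|Z\theta\|^2/2}\le e^{-J}$ for every $\theta\in\mathcal S$ with $\theta^\top\bar G\theta\le RJ$. Then
$$\mathbb P\Big[\mathcal E\cap\Big\{\inf_{\theta\in\mathcal S}\|Z\theta\|^2<J/4\Big\}\Big]\le\delta/4.$$

*Proof.* On $\mathcal E$, points with $\theta^\top\bar G\theta>RJ$ satisfy $\|Z\theta\|^2>J$. The rest of $\mathcal S$ contains a net of mesh $\frac12\sqrt{J/R}$, in the norm defined by $\bar G$, with at most $(1+4R)^{2d}$ points. At each net point, $\mathbb P[\|Z\theta\|^2\le J]\le e^{-J/2}$. On $\mathcal E$, moving to the nearest net point changes $\|Z\theta\|$ by at most $\sqrt J/2$. Finally, $(1+4R)^{2d}e^{-J/2}\le\delta/4$ when $J\ge CL$. ∎

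### 4.3 Conclusion of the Proof

We use the self-normalized bound of Abbasi-Yadkori, Pál and Szepesvári (2011, Theorem 1). For a fixed matrix $G_0\succ0$ and a fixed unit vector $a$, with probability at least $1-\delta'$,
$$\|(G+G_0)^{-1/2}Z^\top Ea\|^2\le\log\det(I+G_0^{-1}G)+2\log(1/\delta').$$
Take $G_0=\bar G/R$, and take a union bound over a $\frac12$-net of the unit sphere of size at most $5^d$. On $\mathcal E$ we have $G+G_0\preceq2G$, and the log-determinant is at most $2d\log(1+R^2)\le CL$. The error $\Delta=[\widehat A-A,\widehat B-B]$ equals $E^\top ZG^{-1}$. So on $\mathcal E$, outside an event of probability $\delta/4$,
$$\|Z\Delta^\top\|^2=\|G^{-1/2}Z^\top E\|^2\le CL.\tag{4}$$

For part (a), take $\mathcal S=\{\theta:k\,w^\top\Gamma_kw=1\}$ and $J=\frac{\log2}2\lfloor T/2k\rfloor$. By (2) and Lemma 4.2(a), Lemma 4.4 applies. By homogeneity, its conclusion gives
$$\|Z\theta\|^2\ge cT\,w^\top\Gamma_kw\quad\text{for all }\theta.\tag{5}$$

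For part (b), take $\lambda=\min\{1,T/\mathcal I\}$, $\mathcal S=\{\theta:\|v\|^2=\lambda\}$ and $J=\lambda\mathcal I/16$. If $\theta\in\mathcal S$ and $\theta^\top\bar G\theta\le RJ$, then $|w|^2\le RJ$. Lemma 4.2(b) gives
$$-2\log\mathbb Ee^{-\|Z\theta\|^2/2}\ge4J-d\log(1+RJ)-19gd\ge3J-d\log(Rd)-19gd\ge2J,$$
where the last step uses $J\ge CL$. Lemma 4.4 now gives
$$\|Z\theta\|^2\ge\mathcal I\,\|v\|^2/64\quad\text{for all }\theta.\tag{6}$$

Apply (5) or (6) to $\theta=\Delta^\top a$ for all unit vectors $a$, and use (4). Each part follows with failure probability at most $3\delta/4$. ∎

## 5 Discussion and future work

Under open-loop inputs, mixing-free estimation of $A$ is always possible. The worst-case accuracy for $B$ is set by how predictable the input is. Several questions remain.

- Both powers of $d$ in (1) occur, so $\mathcal I_d(u)$ alone does not determine the dependence on the dimension. We do not know whether the left side is always attained once $\mathcal I_d(u)$ exceeds a polynomial in $d$.
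- The systems built in Lemma 3.2 can have large operator norm. Theorem 2.6 shows that contractions suffice for the constant input. We have not determined the rates for smooth inputs over contractions.
- Identity (2) uses Gaussian noise and an input that is independent of it. Extensions to other noise laws and to feedback need a different argument.

## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.

T. W. Anderson. On asymptotic distributions of estimates of parameters of stochastic difference equations. *Annals of Mathematical Statistics*, 1959.

J. Coulson, H. J. van Waarde, J. Lygeros and F. Dörfler. A quantitative notion of persistency of excitation and the robust fundamental lemma. *IEEE Control Systems Letters*, 2022.

S. Dean, H. Mania, N. Matni, B. Recht and S. Tu. On the sample complexity of the linear quadratic regulator. *Foundations of Computational Mathematics*, 2020.

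Y. Fei. Limit theory for mildly integrated process with intercept. *Economics Letters*, 2018.

Y. Jedra and A. Proutiere. Sample complexity lower bounds for linear system identification. arXiv:1903.10343, 2019.

M. L. Kleptsyna, A. Le Breton and M. Viot. New formulas concerning Laplace transforms of quadratic forms for general Gaussian sequences. *Journal of Applied Mathematics and Stochastic Analysis*, 2002.

Q. Liu and X. Liu. Limit theory for an AR(1) model with intercept and a possible infinite variance. arXiv:1802.10299, 2018.

A. Rantzer. Concentration bounds for single parameter adaptive control. *American Control Conference*, 2018.

T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.

A. Sarker, P. Fisher, J. E. Gaudio and A. M. Annaswamy. Accurate parameter estimation for risk-aware autonomous systems. arXiv:2006.12687, 2020.

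A. Shakouri, H. J. van Waarde and M. K. Camlibel. A new perspective on Willems' fundamental lemma: universality of persistently exciting inputs. arXiv:2503.12489, 2025.

M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018. arXiv:1802.08334.

A. Tsiamis and G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120, 2021.

A. Wagenmaker and K. Jamieson. Active learning for identification of linear dynamical systems. *COLT*, 2020.

J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor. A note on persistency of excitation. *Systems & Control Letters*, 2005.

Y. Zhou and S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.

## Appendix A: Evaluating $\mathcal I_d(u)$

Here $m=1$, and we take $v=1$. For a predictor $H=n/p$, we write $e=(1-H)u$ for the residual, so that $(p-n)u=pe$.

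Most of our upper bounds use a notch filter. Let $q(z)=\prod_{j\le d}(1-\zeta_jz)$ be a real polynomial with $|\zeta_j|\le1$. Let $0<\gamma\le1/(2d)$ and $r=1-\gamma$, and define a predictor by $1-H(z)=q(z)/q(rz)$. For $|x|\le1$,
$$\Big|\frac{1-x}{1-rx}\Big|=\frac1{1+r}\Big|1+\frac{r-x}{1-rx}\Big|\le\frac2{1+r}\le1+\gamma.$$
Thus $\|H\|_2^2=\|1-H\|_2^2-1\le e^{2d\gamma}-1\le4d\gamma$. Since $|q(rz)|\ge\gamma^d$ on the unit disk,
$$\mathcal I\le\|e\|^2+4d\gamma T\le\gamma^{-2d}\|qu\|^2+4d\gamma T.\tag{7}$$

We also need a lower bound that uses only the start of the input. Suppose that $|u_t|\le1$, and let $t_0=\lceil\sqrt T\rceil$. By Young's inequality, every predictor satisfies
$$\Big(\sum_{t<t_0}u_t^2\Big)^{1/2}\le\|e\|+t_0\|H\|_2\le3\sqrt{\operatorname{cost}(1,H)}.$$
Hence
$$\mathcal I\ge\frac19\sum_{t<\lceil\sqrt T\rceil}u_t^2.\tag{8}$$

### A.1 Proof of Proposition 2.4

The number $\alpha T$ is the minimum of $\|qu\|^2$ over real polynomials of degree at most $d$ with $\|q\|_2=1$. In particular, $\alpha\le1$.

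Consider a predictor $H=n/p$. If $\|H\|_2^2\ge1/(4(d+1))$, its cost already meets the lower bound. Otherwise, since $\|p\|_\infty\le\sqrt{d+1}\,\|p\|_2$, we have $\|n\|_2\le\|p\|_\infty\|H\|_2\le\|p\|_2/2$. Then
$$\tfrac14\alpha T\|p\|_2^2\le\|(p-n)u\|^2=\|pe\|^2\le(d+1)\|p\|_2^2\|e\|^2,$$
which proves the lower bound.

For the upper bound, let $\tilde q$ attain the minimum, and put $\beta=\alpha+d(d+1)/T$. The full convolution of $\tilde q$ with $(u_0,\dots,u_{T-1})$ has $d$ more terms than $\tilde qu$. Each has square at most $d+1$, so the full convolution has squared norm at most $\beta T$.

Replace each factor $z-z_0$ of $\tilde q$ with $|z_0|<1$ by $1-\bar z_0z$. This preserves the modulus on the unit circle, and hence the norm of the full convolution. The result is $c_0q$, with $q$ as in (7). Moreover $|c_0|\ge2^{-d}$, because $\|q\|_2\le2^d$. So $\|qu\|^2\le4^d\beta T$.

Take $\gamma=2\beta^{1/(2d+1)}$. If $\gamma\le1/(2d)$, then (7) gives $\mathcal I\le(8d+1)\beta^{1/(2d+1)}T$. Otherwise the claim follows from $\mathcal I\le T$. ∎

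### A.2 Proof of Corollary 2.5

By (1), it suffices to find the order of $\mathcal I$. In the first two parts, constants may depend on $d$ and on the fixed signal.

**Sums of sinusoids.** The quadratic form $q\mapsto\|qu\|^2/T$ converges to $\sum_j|c_j|^2|q(\bar\zeta_j)|^2$. If $\ell>d$, the limit is positive definite on polynomials of degree at most $d$. Proposition 2.4 then gives $\mathcal I=\Theta(T)$.

If $\ell\le d$, use the notch filter with $q=\prod_{j\le\ell}(1-\zeta_jz)$. The generating function of the infinite input is $a(z)/q(z)$, with $\deg a<\ell$. That of the residual is
$$\frac{a(z)}{q(rz)}=\sum_{j\le\ell}\frac{c_j(r)}{1-r\zeta_jz}.$$
The coefficients $c_j(r)$ are bounded for $r\in[1/2,1]$, because the $\zeta_j$ are distinct. Thus $\|e\|^2=O(1/\gamma)$, and $\gamma=T^{-1/2}$ in (7) gives $\mathcal I=O(\sqrt T)$. The matching lower bound follows from (8), since the average power of $u$ converges to $\sum_j|c_j|^2>0$.

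**Smooth profiles.** Extend $f$ by zero to the negative axis. Its derivative of order $d-1$ remains Lipschitz, so every term of $(1-z)^du$ is $O(T^{-d})$. Taking $q=(1-z)^d$ and $\gamma=T^{-2d/(2d+1)}$ in (7) gives $\mathcal I=O(T^{1/(2d+1)})$.

Conversely, suppose that $H=n/p$ has cost at most $Q$, where $1\le Q\le T/8$. Let $q=p-n$ and $x=T(1-z)$. Write $p=\sum_{j\le d}p_jx^j$ and $q=\sum_{j\le d}q_jx^j$. Put $q_*=\max_j|q_j|$, which is positive because $q$ does not vanish at $z=0$.

For $x\in[4Q,8Q]$, the Cauchy–Schwarz inequality gives
$$|H(z)|\le\frac{\|H\|_2}{\sqrt{1-z^2}}\le\sqrt{Q/x}\le\frac12.$$
Hence $|p|\le2|q|\le Cq_*Q^d$ on this interval. View $p$ as a polynomial in $x/Q\in[4,8]$. By equivalence of norms on polynomials of degree at most $d$, we get $|p_j|\le|p_j|Q^j\le Cq_*Q^d$.

The functions $f,f',\dots,f^{(d)}$ are linearly independent. Otherwise $f$ would solve a linear differential equation of order at most $d$ with zero initial data, and would vanish. We can therefore choose $\varphi_0,\dots,\varphi_d\in C_c^\infty(0,1)$ with $\int\varphi_if^{(j)}=\mathbf 1\{i=j\}$. Since $x$ acts as a difference quotient,
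$$\frac1T\sum_t\varphi_i(t/T)(qu)_t=q_i+o(1)\,q_*,$$
uniformly in $q$. On the other hand, summation by parts gives
$$\Big|\frac1T\sum_t\varphi_i(t/T)(pe)_t\Big|\le C\max_j|p_j|\frac{\|e\|}{\sqrt T}\le Cq_*\frac{Q^{d+1/2}}{\sqrt T}.$$
The two sums are equal. Choosing $i$ with $|q_i|=q_*$ shows that $Q^{2d+1}\ge cT$ for large $T$. So $\mathcal I=\Theta(T^{1/(2d+1)})$.

**Unit average power.** Suppose that $\|u\|^2=T$ and that $H$ has cost at most $Q\le T/8$. Put $r^2=1-4Q/T$. By Cauchy–Schwarz, $|H(z)|\le1/2$ for $|z|\le r$. The sequences $\tilde u_t=r^tu_t$ and $\tilde e_t=r^te_t$ satisfy $\tilde u=\tilde e+H(rz)\tilde u$, so $\|\tilde u\|^2\le4Q$. Since $r^{2T}\ge e^{-8Q}$, we obtain $T\le4Qe^{8Q}$. Hence $\mathcal I\ge c\log T$.

For the example, let $\zeta=T^{1/T}$ and $u_t=a\zeta^t$, where $a^2=T(\zeta^2-1)/(T^2-1)$ makes $\|u\|^2=T$. Take the first-order predictor defined by
$$1-H=\frac{1-\zeta z}{1-z/\zeta}.$$
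This function has modulus $\zeta$ on the unit circle, so $\|H\|_2^2=\zeta^2-1$. The residual is $e_t=a\zeta^{-t}$. Therefore
$$\mathcal I\le\frac{T\zeta^2}{T^2-1}+T(\zeta^2-1)\le C\log T.\qquad∎$$

## Appendix B: Proof of Theorem 2.6

**Lower bound.** Let $r=1-2/\nu$, and take $A=rI$, $B=e_1/2$, $w=-4e_1/\nu$ and $v=1$. Then $\mu_t=r^t$, $\|W\|_\infty=2$ and $\|W\|_2^2\le8/\nu$. Since $\nu^2\le T$,
$$\mathbb E\|Z\theta\|^2\le\nu/2+8T/\nu\le9T/\nu.$$
The alternatives in Lemma 3.3 satisfy $\|A_a\|\le1-2/\nu+4/(14\nu)\le1-1/\tau$. They belong to the class, and the lemma gives the bound.

**Upper bound.** Take $g=1$. We may assume that $T/\nu\ge C'L$ for a large constant $C'$, since otherwise the zero estimator suffices. If $\nu=\sqrt T$, apply Theorem 2.1(b), using the bound $\mathcal I\ge\sqrt T/9$ from (8).

If $\nu=\tau$, put $k=\lceil\tau\rceil$. The standard bound for Gaussian matrices gives $\|E\|\le3\sqrt T$ with probability at least $1-e^{-T/2}\ge1-\delta/4$. So this bound, (4) and (5) hold together with probability at least $1-\delta$.

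The vector $Xw$ is a sum of shifts of the vectors $(UB^\top+E)(A^\top)^jw$. Since $\|A^k\|\le1/e$,
$$\|Xw\|\le4\sqrt T\sum_{j\ge0}\|(A^\top)^jw\|\le8\sqrt{Tk\,w^\top\Gamma_kw}\le C\sqrt k\,\|Z\theta\|,$$
where the last step uses (5). Thus $\sqrt T|v|\le\|Z\theta\|+\|Xw\|\le C\sqrt k\|Z\theta\|$ for all $\theta$. By (4), $\|\widehat B-B\|\le C\sqrt{kL/T}$. ∎

## Appendix C: Proof of Proposition 2.3

Let $n=d-1$, $b=\lfloor n/11\rfloor$ and $M=\lfloor b/200\rfloor$. Let $T$ be even and sufficiently large in terms of $d$. For $|j|\le M$, put $x_j=b+4\pi\mathrm ij$ and $\zeta_j=e^{x_j/T}$. The input
$$u_t=\frac1{b^4\sqrt T}\sum_{|j|\le M}\zeta_j^t$$
is real, and $|u_t|\le1$ for large $T$. We show that a Jordan block driven only by noise imitates this input, although no predictor does.

### C.1 The minimax error equals one

Let $A_0$ be the lower triangular $n\times n$ Jordan block with eigenvalue one, with coordinates indexed from $0$. In this appendix, $N_t\in\mathbb R^n$ denotes its response to standard Gaussian noise $\eta_t$.

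Fix $\zeta=\zeta_j$, so that $T|\zeta-1|\le2b$, and let $w=((\zeta-1)^i)_{i<n}\in\mathbb C^n$. For $t<T$, coordinate $l$ of $w^\top A_0^t$ is
$$(\zeta-1)^l\sum_{i<n-l}\binom ti(\zeta-1)^i.$$
For $l=0$, this differs from $\zeta^t$ by at most $\sum_{i\ge n}(2b)^i/i!\le1$. For $l\ge1$, its modulus is at most $(2b/T)^le^{2b}$. So for large $T$, the vector $w^\top A_0^t$ is within distance $2$ of $(\zeta^t,0,\dots,0)$.

Thus $w^\top N_t$ behaves like an explosive scalar autoregression, and we can use the usual decomposition of such a process (Anderson, 1959):
$$w^\top N_t=\zeta^t\xi+\varepsilon_t,\qquad \xi=\sum_{s<T}\zeta^{-1-s}\eta_{s,0},\qquad \varepsilon_t=\sum_{s<T}a_{ts}^\top\eta_s,\qquad\|a_{ts}\|\le2.$$
We have $\mathbb E\|\varepsilon\|^2\le4T^2$, so $\mathbb P[\|\varepsilon\|>bT]\le4/b^2$. Also $\mathbb E|\xi|^2\ge cT/b$. The real or the imaginary part of $\xi$ is Gaussian with at least half this variance, so $\mathbb P[|\xi|<\sqrt T/b^2]\le Cb^{-3/2}$.

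Take a union bound over the $2M+1\le b/2$ indices. For large $d$, with probability at least $3/4$, every sequence $(\zeta_j^t)_{t<T}$ is within distance $b^3\sqrt T$ of the complex range of $N$. Summing over $j$ and taking real parts gives $\operatorname{dist}(u,\operatorname{range}N)\le1/2$ on this event.

Now consider the marginally stable systems
$$A=\begin{pmatrix}A_0&0\\a^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\\beta\end{pmatrix}.$$
Draw $\beta$ uniformly from $\{\pm1\}$ and, independently, $a\sim\mathcal N(0,\Lambda I)$. The first $n$ coordinates of the trajectory are independent of $\beta$. Given them and $\beta$, the last coordinate has law $\mathcal N(\beta u,I+\Lambda NN^\top)$. The Bayes error for $\beta$ is therefore
$$\mathbb E\,\bar\Phi\Big(\sqrt{u^\top(I+\Lambda NN^\top)^{-1}u}\Big),$$
where $\bar\Phi$ is the standard normal tail. As $\Lambda\to\infty$, this converges to $\mathbb E\,\bar\Phi(\operatorname{dist}(u,\operatorname{range}N))\ge\frac34\bar\Phi(1/2)>1/5$. An estimate of $B$ with error less than one determines $\beta$. Hence $\mathcal R(u)=1$.

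### C.2 Every predictor has cost at least $cd^2$

It suffices to consider a predictor $H=\sum_{s\ge1}h_sz^s$ with cost at most $b^2$. Then $\|H\|_2\le b/\sqrt T$. Put $\psi(x)=1-H(e^{-x/T})$. By Cauchy–Schwarz, $|\psi(x)|\le1+\sqrt b$ for $\operatorname{Re}x\ge b/2$. The residual is
$$e_t=\frac1{b^4\sqrt T}\sum_{|j|\le M}\Big(\psi(x_j)\zeta_j^t+\sum_{s>t}h_s\zeta_j^{t-s}\Big),$$
and each inner sum has modulus at most $\sqrt b$. Since $\|e\|\le b$, the sequence $b^{-4}T^{-1/2}\sum_j\psi(x_j)\zeta_j^t$ has norm at most $2b$. On $T/2\le t<T$, we have $|\zeta_j^t|=e^{bt/T}\ge e^{b/2}$, and the sequences $e^{4\pi\mathrm ijt/T}$ are orthogonal. Therefore
$$|\psi(x_j)|\le3b^5e^{-b/2}\qquad\text{for }|j|\le M.$$

We extend this bound to the segment joining $x_{-M}$ and $x_M$ by interpolating at the $2M+1$ nodes. On the segment, the Lagrange basis polynomials have moduli at most $\binom{2M}{i}$, and these sum to $4^M$. For the remainder we use Hermite's integral formula on the circle $|x'-b|=b/2$. For $x$ on the segment and $x'$ on the circle, every ratio $|x-x_j|/|x'-x_j|$ is at most $1/3$. So for large $d$, on the whole segment,
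$$|\psi(x)|\le3b^5\,4^Me^{-b/2}+2(1+\sqrt b)\,3^{-2M-1}\le e^{-M}.$$

The last step is the argument behind Bode's sensitivity integral. Let $S(\omega)=|1-H(e^{-b/T+\mathrm i\omega})|^2$. The mean of $S$ over the circle is at most $1+\|H\|_2^2$. The mean of $\log S$ is nonnegative by Jensen's formula, since $H(0)=0$. The function $S-1-\log S$ is nonnegative everywhere, and it is at least $2M-1$ for $|\omega|\le4\pi M/T$. Hence
$$\operatorname{cost}(1,H)\ge T\|H\|_2^2\ge\frac T{2\pi}\int_{-\pi}^{\pi}(S-1-\log S)\,d\omega\ge4M(2M-1)\ge cd^2.\qquad∎$$
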